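# Sharp total variation bounds for normal densities and the efficiency of ratio importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a ratio of two normalizing constants is estimated from independent draws, optimal ratio importance sampling is at least as accurate as optimal path sampling (Chen and Shao). We determine the size of this advantage for distinct nondegenerate normal densities, with arbitrary means and covariances and in arbitrary dimension. The ratio of asymptotic standard errors ranges exactly over $(\sqrt{\pi/2},\,\pi/2]$, and we identify the pairs that attain $\pi/2$. The main step is to show that the total variation distance $\delta$ and the Chernoff information $C$ of such a pair satisfy
$$(2/\pi)\arccos e^{-C}\le\delta\le 2\Phi(\sqrt{2C})-1 .$$
Both bounds are attained for every $C>0$. The proof compares harmonic measures along a path of steepest descent. As applications we obtain sharp bounds for the error of quadratic discrimination and for the mean absolute deviation of a quadratic polynomial in normal variables.

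*Key words and phrases.* Chernoff information, harmonic measure, Hellinger distance, path sampling, quadratic forms, ratio importance sampling, total variation.

## 1. Introduction

Consider two probability densities on $\mathbb R^d$,
$$\pi_i(\theta)=p_i(\theta)/c_i,\qquad i=1,2,$$
where the $p_i$ can be evaluated and the $c_i$ are unknown. Computing a Bayes factor, or a likelihood ratio with missing data, amounts to estimating $r=c_1/c_2$. The accuracy of a Monte Carlo estimator depends on how far apart the densities are. We use the total variation distance, the Hellinger affinity and the Chernoff information:
$$\delta=\frac12\int|\pi_1-\pi_2|,\qquad \rho=\int\sqrt{\pi_1\pi_2},\qquad C=-\log\min_{0\le t\le1}\int\pi_1^t\pi_2^{1-t}.\tag{1.1}$$

Chen and Shao (1997) showed that optimal ratio importance sampling with $n$ independent draws has asymptotic relative variance $4\delta^2/n$, and that no path sampler does better. The least variance of path sampling is $4(\arccos\rho)^2/n$ [Gelman and Meng (1998)]. Measured in standard errors, the gain of the first method over the second is therefore
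$$\mathcal E=\frac{\arccos\rho}{\delta}.\tag{1.2}$$

Chen and Shao illustrated their comparison with two families of univariate normal densities. As the densities merge, the gain tends to $\sqrt{\pi/2}=1.2533$ for a change of location and to $\sqrt{e\pi}/2=1.461$ for a change of scale. They also observed that their lower bound for path sampling stays close to the error of ratio importance sampling in both families. For general densities, however, $\mathcal E$ can be arbitrarily close to 1 or arbitrarily large. This raises the question of which values $\mathcal E$ takes over *all* pairs of normal densities, in all dimensions.

We prove that, for distinct nondegenerate normal densities,
$$\sqrt{\pi/2}<\mathcal E\le\pi/2,\tag{1.3}$$
and that every value in this interval occurs. The location example is thus the least favorable one in the limit. The most favorable pairs need two dimensions, and their gain is exactly $\pi/2$ at every separation.

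The difficulty is that $\rho$ is explicit for normal densities, whereas $\delta$ is not. The upper bound in (1.3) comes from the inequalities
$$\frac2\pi\arccos e^{-C}\le\delta\le2\Phi(\sqrt{2C})-1,\tag{1.4}$$
where $\Phi$ is the standard normal distribution function. They describe exactly the set of points $(C,\delta)$ that arise from normal pairs. To our knowledge, (1.3) and (1.4) are new.

Section 2 reviews the two methods and the available bounds on $\delta$. Section 3 gives an integral identity for quadratic polynomials in normal variables and derives (1.4). Section 4 proves (1.3). Examples and applications are in Section 5, and Section 6 concludes. Two proofs are deferred to the appendices.

## 2. Current results

**2.1. Ratio importance sampling.** This method is the umbrella sampling of Torrie and Valleau (1977). Given independent draws $\theta_1,\dots,\theta_n$ from a density $q$ that is positive almost everywhere, set
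$$\hat r=\frac{\sum_j p_1(\theta_j)/q(\theta_j)}{\sum_j p_2(\theta_j)/q(\theta_j)}.$$
Then $\sqrt n(\hat r/r-1)$ is asymptotically normal with variance $\int(\pi_1-\pi_2)^2/q$, provided that this is finite. The minimum is $4\delta^2$, attained at $q\propto|\pi_1-\pi_2|$ [Chen and Shao (1997), Theorems 3.1 and 3.2]. Guédon, Baey and Kuhn (2024) study an adaptive implementation.

**2.2. Path sampling.** Join $p_1$ to $p_2$ by a smooth family $p(\theta|\lambda)$, $0\le\lambda\le1$, with normalized versions $\pi(\theta|\lambda)$. Draw $\lambda$ from a density $\pi_\lambda$ and $\theta$ from $\pi(\cdot|\lambda)$. The average of $\partial_\lambda\log p(\theta|\lambda)/\pi_\lambda(\lambda)$ over $n$ independent draws estimates $-\log r$.

Under the usual regularity conditions, equations (2.17) and (2.18) of Chen and Shao (1997) and the Cauchy–Schwarz inequality bound its variance below by
$$\frac4n\left(\int_0^1\big\|\partial_\lambda\sqrt{\pi(\cdot|\lambda)}\big\|_2\,d\lambda\right)^2 .$$
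The integral is the length of a curve on the unit sphere of $L^2$, so it is at least $\alpha=\arccos\rho$. The variance $4\alpha^2/n$ is attained with uniform $\pi_\lambda$ and
$$p(\theta|\lambda)=c_1^{1-\lambda}c_2^{\lambda}\left[\frac{\sin((1-\lambda)\alpha)\sqrt{\pi_1(\theta)}+\sin(\lambda\alpha)\sqrt{\pi_2(\theta)}}{\sin\alpha}\right]^2;$$
see Gelman and Meng (1998). The intermediate densities are not required to be normal.

**2.3. Distances between normal densities.** For any two densities,
$$1-\rho\le1-e^{-C}\le\delta\le\sqrt{1-\rho^2};\tag{2.1}$$
see Hellman and Raviv (1970) for the Chernoff bound. Hereafter a *normal pair* means two distinct densities $\pi_i=N(\mu_i,\Sigma_i)$ with positive definite $\Sigma_i$. With $\Gamma_t=(1-t)\Sigma_1+t\Sigma_2$,
$$-\log\int\pi_1^t\pi_2^{1-t}=\frac{t(1-t)}2(\mu_1-\mu_2)'\Gamma_t^{-1}(\mu_1-\mu_2)+\frac12\log\frac{|\Gamma_t|}{|\Sigma_1|^{1-t}|\Sigma_2|^t}.\tag{2.2}$$
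Thus $\rho$ is explicit, and $C$ is the maximum of an explicit concave function of one variable.

For equal means, Devroye, Mehrabian and Reddad (2018) proved that
$$\frac1{100}\le\frac{\delta}{\min(1,\|\varepsilon\|_2)}\le\frac32,\tag{2.3}$$
where $\varepsilon$ is the vector of eigenvalues of $\Sigma_1^{-1}\Sigma_2-I$. A local version is due to Barsov and Ul'yanov (1987), and Arbas, Ashtiani and Liaw (2023) treat unequal means. These results determine $\delta$ up to large absolute factors. They show that $\mathcal E$ is bounded over normal pairs, but do not tell whether the gain is modest or of a different order of magnitude.

Bhattacharyya, Feng and Srivastava (2025) give an algorithm that approximates $\delta$ for a given pair. For normal location *mixtures*, the Hellinger distance is not bounded by any multiple of $\delta$ [Jung and Gao (2026)].

## 3. A harmonic measure identity and sharp bounds

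After an affine change of variables, a nonconstant polynomial of degree at most two in a normal vector, with mean zero, takes the form
$$Y=\sum_{j=1}^d\Big\{\frac{a_j}2(Z_j^2-1)+b_jZ_j\Big\},\tag{3.1}$$
where the $Z_j$ are independent standard normal variables. Its cumulant generating function $K(t)=\log Ee^{tY}$ is finite exactly on $J=\{t:a_jt<1\text{ for all }j\}$. It is strictly convex there, with $K(0)=K'(0)=0$.

The function $K$ extends holomorphically to the upper half-plane $\mathbb H$ by
$$K(w)=\frac12\sum_j\Big\{-\log(1-a_jw)-a_jw+\frac{b_j^2w^2}{1-a_jw}\Big\}=\int\frac{w^2}{1-sw}\,m(ds).\tag{3.2}$$
Here logarithms are principal, and $m$ is the sum over $j$ of the measure $\frac12|s|\,ds$ on the segment between $0$ and $a_j$ and an atom of mass $b_j^2/2$ at $a_j$.

We need two consequences. First,
$$\operatorname{Im}\frac{K(w)}w=\operatorname{Im}w\int\frac{m(ds)}{|1-sw|^2}>0,\qquad w\in\mathbb H.\tag{3.3}$$
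In particular, $K$ takes no value in $[0,\infty)$ on $\mathbb H$. Second, $K$ extends continuously from $\mathbb H$ to every real $x$ other than the points $1/a_j$, and
$$\operatorname{Im}K(x)=\frac\pi2\operatorname{sgn}(x)\,\#\{j:a_jx>1\}.\tag{3.4}$$

**LEMMA 3.1.** *The set of points of $\mathbb H$ at which $K$ is real is a smooth curve $\{w_\tau:\tau>0\}$, parametrized so that $K(w_\tau)=-\tau$. The modulus $|w_\tau|$ increases from $0$ to $\infty$. Moreover, $\operatorname{Re}K\le0$ on the arc of the circle $|w|=|w_\tau|$ in $\mathbb H$ that joins $i|w_\tau|$ to $w_\tau$.*

The proof is in Appendix A. The curve is the path of steepest descent from the saddlepoint $0$. It is a case of the "spine" that Kwaśnicki (2019) studied for Lévy processes with completely monotone jumps. The idea of deforming a contour onto it and then integrating by parts is also taken from that work. For the numerical use of contour integrals for quadratic forms, see Rice (1980).

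For real $u<v$, let
$$\omega(w;u,v)=\frac1\pi\arg\frac{w-v}{w-u},\qquad w\in\mathbb H,$$
be the harmonic measure of $(u,v)$. It is harmonic, takes values in $(0,1)$, and has boundary values $1$ on $(u,v)$ and $0$ outside $[u,v]$.

**THEOREM 3.1.** *For $u<0<v$ in $J$,*
$$E\min(e^{uY},e^{vY})=\int_0^\infty\{1-\omega(w_\tau;u,v)\}e^{-\tau}\,d\tau.\tag{3.5}$$

**PROOF.** For $u<\operatorname{Re}w<v$,
$$\int_{-\infty}^\infty e^{-wy}\min(e^{uy},e^{vy})\,dy=\frac1{w-u}-\frac1{w-v}=:\psi(w).$$
Since $\psi(w)=O(|w|^{-2})$, Fourier inversion and Fubini's theorem give
$$E\min(e^{uY},e^{vY})=\frac1\pi\operatorname{Im}\int_0^{i\infty}e^{K(w)}\psi(w)\,dw .$$
By Cauchy's theorem, we may replace the segment from $i\epsilon$ to $iR$ by the part of the curve $\{w_\tau\}$ with $\epsilon\le|w|\le R$, together with the two arcs of Lemma 3.1. Since $|e^K|\le1$ on the arcs, they contribute $O(\epsilon)$ and $O(1/R)$.

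On the curve, $e^K=e^{-\tau}$ and $\operatorname{Im}(\psi\,dw)=\pi\,d(1-\omega)$. Also $1-\omega(w_\tau;u,v)\to0$ as $\tau\to0$. Integration by parts gives (3.5). □

The curve is not explicit, but the harmonic measure along it can be bounded explicitly. Call a positive integer $\nu$ *admissible* if every nonzero value among $a_1,\dots,a_d$ occurs at least $\nu$ times. The value $\nu=1$ is always admissible. Put
$$g_\nu(k)=\nu(1-e^{-2k/\nu}),\qquad U_\nu=\{w\in\mathbb H:|\operatorname{Im}K(w)|<\nu\pi/2\},$$
and also $g_\infty(k)=2k$ and $U_\infty=\mathbb H$.

If $w\in U_\nu$ and $g_\nu(K(w))$ is real, then $K(w)$ is real, and hence negative by (3.3). So $g_\nu\circ K$ omits $[0,\infty)$ on $U_\nu$. With the principal square root,
$$f_\nu(w)=i\sqrt{-g_\nu(K(w))}$$
is therefore a holomorphic map of $U_\nu$ into $\mathbb H$. On $J$ define the strictly increasing function $f_\nu(t)=\operatorname{sgn}(t)\sqrt{g_\nu(K(t))}$. The map $f_\infty$ is the change of variable used in saddlepoint approximations by Lugannani and Rice (1980).

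**LEMMA 3.2.** *Let $u<0<v$ lie in $J$, and write $h_\nu(w)=\omega(f_\nu(w);f_\nu(u),f_\nu(v))$. If $\nu$ is admissible, then*
$$h_\nu\le\omega(\cdot\,;u,v)\ \text{ on }U_\nu,\qquad \omega(\cdot\,;u,v)\le h_\infty\ \text{ on }\mathbb H.\tag{3.6}$$

**PROOF.** We use Lindelöf's maximum principle: a bounded harmonic function on a domain contained in $\mathbb H$ is nonpositive if its upper limit is nonpositive at all but finitely many boundary points [see Ransford (1995), Theorem 3.6.9]. The exceptional points will be $u$, $v$, $\infty$ and the $1/a_j$.

First, for finite or infinite $\nu$, we have $f_\nu(w)\to f_\nu(t)$ as $w\to t\in J$. This is clear for $t=0$. For $t\ne0$, the derivative of $g_\nu\circ K$ at $t$ has the sign of $t$. Hence $\operatorname{Im}f_\nu(w)^2$ has that sign for $w\in\mathbb H$ near $t$. Since $\operatorname{Im}f_\nu>0$, so does $\operatorname{Re}f_\nu(w)$, which identifies the limit. It follows that $h_\nu$ and $\omega$ have the same boundary values on $J\setminus\{u,v\}$.

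At real points outside $[u,v]$, $\omega$ tends to $0$, while $h_\infty\ge0$. This proves the second inequality.

Now let $\nu$ be finite, and let $\zeta\notin J$ be a nonexceptional boundary point of $U_\nu$. If $\zeta\in\mathbb H$, then $|\operatorname{Im}K(\zeta)|=\nu\pi/2$. If $\zeta$ is real, then (3.4) and admissibility give $|\operatorname{Im}K(\zeta)|\ge\nu\pi/2$, and continuity again forces equality. In both cases, as $w\to\zeta$,
$$f_\nu(w)^2\to\nu\big(1+e^{-2\operatorname{Re}K(\zeta)/\nu}\big)>\nu .$$
Since $[f_\nu(u),f_\nu(v)]\subset(-\sqrt\nu,\sqrt\nu)$, we obtain
$$h_\nu(w)\to0\qquad\text{as }w\to\zeta.\tag{3.7}$$
The maximum principle for $h_\nu-\omega$, applied on each component of $U_\nu$, proves the first inequality. □

Let $T_\nu$ have Student's distribution with $\nu$ degrees of freedom, and define
$$F_\nu(k)=P\Big(|T_\nu|\le\sqrt{\nu(e^{2k/\nu}-1)}\Big),\qquad F_\infty(k)=2\Phi(\sqrt{2k})-1.$$
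In particular, $F_1(k)=(2/\pi)\arccos e^{-k}$ and $F_2(k)=\sqrt{1-e^{-k}}$. Let $Y_\infty$ be standard normal, and let $Y_\nu=(V-V')/(2\sqrt\nu)$, where $V$ and $V'$ are independent $\chi^2_\nu$ variables.

**THEOREM 3.2.** *Let $u<0<v$ lie in $J$, and let $\nu$ be admissible. Then*
$$\sum_{t\in\{u,v\}}e^{K(t)}F_\nu(K(t))\ \le\ E|e^{vY}-e^{uY}|\ \le\sum_{t\in\{u,v\}}e^{K(t)}F_\infty(K(t)).\tag{3.8}$$
*Equality holds on the left if and only if $Y$ is distributed as a positive multiple of $Y_\nu$. It holds on the right if and only if $Y$ is normal.*

**PROOF.** By Theorem 3.1,
$$E|e^{vY}-e^{uY}|=e^{K(u)}+e^{K(v)}-2+2\int_0^\infty\omega(w_\tau;u,v)e^{-\tau}\,d\tau .$$
We have $w_\tau\in U_\nu$ and $f_\nu(w_\tau)=i|g_\nu(-\tau)|^{1/2}$. Also, for positive $a,b,y$,
$$\pi\,\omega(iy;-a,b)=\arctan(a/y)+\arctan(b/y).$$
Lemma 3.2 therefore gives (3.8) with $e^kF_\nu(k)$, for finite or infinite $\nu$, replaced by
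$$G_\nu(k)=e^k-1+\frac2\pi\int_0^\infty e^{-\tau}\arctan\sqrt{\frac{g_\nu(k)}{|g_\nu(-\tau)|}}\;d\tau .$$

To evaluate $G_\nu$, take $Y=Y_\nu$. Then $g_\nu(K(w))=w^2$, so $f_\nu(w)=w$ and the corresponding bound is an equality. Choose $u=-v$ with $K(v)=k$. By the symmetry of $Y_\nu$,
$$G_\nu(k)=E\big(e^{vY_\nu}\operatorname{sgn}Y_\nu\big)=e^k\{2P_v(Y_\nu>0)-1\},$$
where $P_v$ is the law tilted by $e^{vY_\nu-k}$. For $\nu=\infty$ we have $v=\sqrt{2k}$, and the expression in braces is $F_\infty(k)$.

For finite $\nu$, put $x=v/\sqrt\nu=(1-e^{-2k/\nu})^{1/2}$. The tilt replaces $(V,V')$ by $(V/(1-x),V'/(1+x))$. So the expression in braces is $P(|S|<x)$, where $S=(V-V')/(V+V')$. The density of $S$ is proportional to $(1-s^2)^{\nu/2-1}$, and hence $\sqrt\nu\,S/\sqrt{1-S^2}$ is distributed as $T_\nu$. Thus $G_\nu(k)=e^kF_\nu(k)$. This proves (3.8) and, by scaling, the sufficiency of the conditions for equality.

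Conversely, suppose that the bound with index $\nu\le\infty$ is an equality. Then $h_\nu=\omega$ on the curve $\{w_\tau\}$. By the strong maximum principle, $h_\nu=\omega$ on the component of $U_\nu$ that contains the curve. By (3.7), this component has no boundary point in $\mathbb H$, so it is all of $\mathbb H$.

The holomorphic functions
$$\frac{f_\nu(w)-f_\nu(v)}{f_\nu(w)-f_\nu(u)}\qquad\text{and}\qquad\frac{w-v}{w-u}$$
then have the same argument, so their quotient is constant. Hence $f_\nu$ is a Möbius transformation. Its values at $w_\tau$ as $\tau\to0$ and $\tau\to\infty$ show that it fixes $0$ and $\infty$. Therefore $f_\nu(w)=aw$ with $a>0$, and $K$ is the cumulant generating function of $aY_\nu$. □

Call a normal pair *crossed* if $\mu_1=\mu_2$ and the eigenvalues of $\Sigma_1^{-1}\Sigma_2$ are $\Delta^2,\Delta^{-2},1,\dots,1$ for some $\Delta>1$. Up to an affine transformation and independent coordinates common to both densities, a crossed pair is
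$$N\big(0,\operatorname{diag}(\Delta^2,1)\big)\qquad\text{and}\qquad N\big(0,\operatorname{diag}(1,\Delta^2)\big).\tag{3.9}$$
By symmetry, the minimum in (1.1) is then attained at $t=1/2$, so $e^{-C}=\rho$.

**THEOREM 3.3.** *Every normal pair satisfies*
$$\frac2\pi\arccos e^{-C}\le\delta\le2\Phi(\sqrt{2C})-1.\tag{3.10}$$
*Equality holds on the left exactly for crossed pairs, and on the right exactly when $\Sigma_1=\Sigma_2$. For each $C>0$, every value between the bounds is attained in dimension three.*

*If every eigenvalue of $\Sigma_1^{-1}\Sigma_2$ other than 1 has multiplicity at least $\nu$, then also $\delta\ge F_\nu(C)$.*

**PROOF.** The strictly convex function $t\mapsto\int\pi_1^t\pi_2^{1-t}$ equals 1 at $t=0$ and $t=1$, so it has a minimizer $t_*\in(0,1)$. The density $\pi_*=e^C\pi_1^{t_*}\pi_2^{1-t_*}$ is normal. Under $\pi_*$, the variable $Y=\log(\pi_1/\pi_2)$ has mean zero, because the derivative vanishes at $t_*$.

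Choose coordinates in which $\pi_*$ is standard normal and $Y$ has the form (3.1). With $u=-t_*$ and $v=1-t_*$,
$$\pi_1=e^{vY-C}\pi_*,\qquad\pi_2=e^{uY-C}\pi_*.\tag{3.11}$$
Hence $K(u)=K(v)=C$ and $2\delta=e^{-C}E|e^{vY}-e^{uY}|$. The eigenvalues of $\Sigma_1^{-1}\Sigma_2$ are $(1-va_j)/(1-ua_j)$. This is an injective function of $a_j$ that equals 1 at $a_j=0$. All the inequalities now follow from Theorem 3.2.

By (3.4), the law of $Y$ determines the nonzero $a_j$ with their multiplicities. Thus $Y$ is normal exactly when all $a_j$ vanish, that is, when $\Sigma_1=\Sigma_2$.

If $Y$ is distributed as $aY_1$, then the nonzero $a_j$ are $a$ and $-a$, and a comparison of variances gives $b_j=0$ for all $j$. Since $K$ is even, $v=-u$, and (3.11) is a crossed pair. Conversely, for (3.9) the variable $Y$ is a multiple of $Y_1$.

Finally, take the product of a pair (3.9) with Chernoff information $xC$ and a univariate location pair with Chernoff information $(1-x)C$, where $0\le x\le1$. Both are minimized at $t=1/2$, so the product has Chernoff information $C$. As $x$ varies, $\delta$ passes continuously from one bound to the other. □

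**REMARK 3.1.** The right side of (3.10) is less than $\sqrt{\pi/2}$ times the left side, because the integrand in (4.3) below is positive. So $C$ determines $\delta$ within a factor $1.254$, for arbitrary means and covariances. The corresponding factor in (2.3) is $150$.

## 4. The range of the relative efficiency

Since $e^{-C}\le\rho$, the lower bound in (3.10) passes directly to $\rho$. The upper bound does not, and we need the following substitute. Its proof is in Appendix B.

**LEMMA 4.1.** *For every normal pair, with $B=-\log\rho$,*
$$\delta\le F_\infty(B)+\tfrac14B^2e^{-B}.\tag{4.1}$$

**THEOREM 4.1.** *For every normal pair, in every dimension,*
$$\frac2\pi\arccos\rho\le\delta<\sqrt{\frac2\pi}\,\arccos\rho.\tag{4.2}$$
*Equivalently, $\sqrt{\pi/2}<\mathcal E\le\pi/2$. The value $\pi/2$ is attained exactly by the crossed pairs. Every other value in the interval is attained by a univariate location pair.*

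**PROOF.** The left inequality and its equality cases follow from Theorem 3.3, since $e^{-C}\le\rho$ with equality for crossed pairs.

For the right inequality, suppose first that $B>3/2$. Then $\rho<1/4$ and $\arccos\rho>1.3>\sqrt{\pi/2}$, so the claim follows from $\delta\le1$.

Let $B\le3/2$. Differentiation shows that, for all $B>0$,
$$\sqrt{\frac2\pi}\arccos e^{-B}-F_\infty(B)=\int_0^B\frac{e^{-t}}{\sqrt{\pi t}}\Big\{\sqrt{t+t\coth t}-1\Big\}\,dt.\tag{4.3}$$
For $0<t\le3/2$,
$$t\coth t=1+\sum_{j\ge1}\frac{2t^2}{t^2+j^2\pi^2}\ge1+\frac{t^2/3}{1+t^2/\pi^2}\ge1+\frac{t^2}4,$$
so the expression in braces is at least $t/2$. The density proportional to $\sqrt t$ on $[0,B]$ has mean $3B/5$. By Jensen's inequality, (4.3) is therefore at least
$$\frac1{2\sqrt\pi}\int_0^B\sqrt t\,e^{-t}\,dt\ge\frac{B^{3/2}e^{-3B/5}}{3\sqrt\pi}.$$
This exceeds $B^2e^{-B}/4$, because $Be^{-4B/5}\le5/(4e)<16/(9\pi)$. Lemma 4.1 now gives (4.2).

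For $N(0,1)$ and $N(D,1)$,
$$\mathcal E=\frac{\arccos e^{-D^2/8}}{2\Phi(D/2)-1}.$$
This is continuous in $D>0$, with limits $\sqrt{\pi/2}$ at $0$ and $\pi/2$ at $\infty$. The last assertion follows. □

For normal pairs, then, optimal path sampling needs asymptotically between $\pi/2\approx1.57$ and $\pi^2/4\approx2.47$ times as many draws as optimal ratio importance sampling to reach the same accuracy.

**REMARK 4.1.** Let $H=\|\sqrt{\pi_1}-\sqrt{\pi_2}\|_2=2\sin(\frac12\arccos\rho)$. Theorem 3.4 of Chen and Shao (1997) states that $\delta\le H$. For normal pairs, (4.2) gives the reverse inequality $H<(\pi/2)\delta$. Crossed pairs with $\Delta\downarrow1$ show that the constant is best possible. This explains the closeness that they observed in their examples.

## 5. Examples and applications

**5.1. Three examples.** Table 1 lists the two cases of Chen and Shao together with the crossed pair. In the second row, $x^2=2\log\Delta/(1-\Delta^{-2})$.

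**TABLE 1.** *Relative efficiency for three families of normal pairs*

| Pair | $\rho$ | $\delta$ | $\mathcal E$ as the densities merge |
|---|---|---|---|
| $N(0,1)$, $N(D,1)$ | $e^{-D^2/8}$ | $2\Phi(D/2)-1$ | $\sqrt{\pi/2}\approx1.253$ |
| $N(0,1)$, $N(0,\Delta^2)$ | $\sqrt{2\Delta/(1+\Delta^2)}$ | $2\{\Phi(x)-\Phi(x/\Delta)\}$ | $\sqrt{e\pi}/2\approx1.461$ |
| Crossed pair (3.9) | $2\Delta/(1+\Delta^2)$ | $(4/\pi)\arctan\Delta-1$ | $\pi/2\approx1.571$ (exact for all $\Delta$) |

The first and third families attain the two bounds in (3.10). For the second family with $\Delta=10$, we have $\delta\approx0.798$. There (3.10) gives approximately $[0.774,0.854]$, whereas (2.1) gives $[0.653,0.896]$.

**5.2. Quadratic discrimination.** With equal prior probabilities, the least probability of error in choosing between two densities is $(1-\delta)/2$.

**COROLLARY 5.1.** *Let $P_n$ be this least error probability for $n$ independent observations from one member of a normal pair. Then, for every $n\ge1$,*
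$$1-\Phi(\sqrt{2nC})\le P_n\le P\Big(T_n>\sqrt{n(e^{2C}-1)}\Big).\tag{5.1}$$
*Both bounds are attained for every $n$ and every $C>0$.*

**PROOF.** The joint densities form a normal pair with Chernoff information $nC$, and every eigenvalue has multiplicity at least $n$. Apply Theorem 3.3 with $\nu=n$. Location pairs attain the lower bound. For $n$ copies of a crossed pair, $Y$ is a multiple of $Y_n$, so the upper bound is attained. □

For $n=1$, this replaces the Chernoff bound $\frac12e^{-C}$ by $\frac1\pi\arcsin e^{-C}$.

Unequal priors $c_1,c_2$ are handled in the same way. Put $p_i=c_i\pi_i$, and suppose that $\gamma=\min_{0\le t\le1}\int p_1^tp_2^{1-t}$ is attained at some $t_*\in(0,1)$. Take $Y=\log(p_1/p_2)$ under the density $p_1^{t_*}p_2^{1-t_*}/\gamma$. Then $e^{K(1-t_*)}=c_1/\gamma$ and $e^{K(-t_*)}=c_2/\gamma$, and Theorem 3.2 gives
$$\sum_{i=1}^2c_i\Big\{1-\Phi\Big(\sqrt{2\log(c_i/\gamma)}\Big)\Big\}\le\int\min(p_1,p_2)\le\frac1\pi\sum_{i=1}^2c_i\arcsin\frac\gamma{c_i}.$$

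**5.3. Mean absolute deviation.** The infinitesimal form of Theorem 3.2 is a sharp inequality of Khintchine type.

**COROLLARY 5.2.** *Let $Q$ be a polynomial of degree at most two in a normal vector, with standard deviation $\sigma$. Then*
$$\frac2\pi\,\sigma\le E|Q-EQ|\le\sqrt{\frac2\pi}\,\sigma.\tag{5.2}$$
*The bounds are attained by $Z_1Z_2$ and $Z_1$, respectively.*

**PROOF.** Assume $\sigma>0$. Apply (3.8) to $Y=Q-EQ$ with $\nu=1$ and $u=-v$, divide by $2v$, and let $v\downarrow0$. The middle term tends to $E|Y|$ by dominated convergence. For the outer terms, use $K(\pm v)\sim\sigma^2v^2/2$ together with $F_1(k)\sim(2/\pi)\sqrt{2k}$ and $F_\infty(k)\sim\sqrt{2/\pi}\sqrt{2k}$. Attainment follows from $E|Z_1|=\sqrt{2/\pi}$. □

The point of (5.2) is the lower bound. Sharp comparisons between the moments of a Wiener chaos and those of a normal variable are the subject of the preprint *Sharp moment comparisons for Gaussian chaoses* (2026), and we claim no priority for the upper bound.

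## 6. Concluding remarks

We have found the exact range of the gain of ratio importance sampling over path sampling for normal pairs, and the exact range of their total variation distance at a given Chernoff information. The constant $\sqrt{2/\pi}$ in (4.2) is best possible, but we have not determined the largest $\delta$ at each fixed $\rho$.

Neither inequality in (1.3) holds for arbitrary densities. The uniform densities on $[0,1]$ and $[\epsilon,1+\epsilon]$ have $\mathcal E=\arccos(1-\epsilon)/\epsilon\to\infty$. The densities $1\pm\epsilon\operatorname{sgn}\theta$ on $[-\frac12,\frac12]$ have $\mathcal E=\arcsin(\epsilon)/\epsilon\to1$.

As in Chen and Shao (1997), the comparison is between optimal designs with independent draws. Both designs depend on $r$, and $\mathcal E$ does not account for the cost of a pilot estimate or of producing a draw.

## APPENDIX A

**Proof of Lemma 3.1.** Let $w=x+iy\in\mathbb H$ and $R=|w|$. By (3.2), $\operatorname{Im}K(w)=yA(x,R)$, where
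$$A(x,R)=\int\frac{2x-sR^2}{1-2sx+s^2R^2}\,m(ds),\qquad\frac{\partial A}{\partial x}=\int\frac{2\,m(ds)}{(1-2sx+s^2R^2)^2}>0.\tag{A.1}$$
The first integrand is increasing in $x$ and bounded at $x=0$. By monotone convergence,
$$\lim_{x\uparrow R}A(x,R)=\int\frac{R(2-sR)}{(1-sR)^2}\,m(ds).$$
If $R\in J$, then $sR<1$ on the support of $m$, and the limit is positive. Otherwise $m$ dominates $\frac12s\,ds$ on $[0,1/R]$, and the limit is $+\infty$. The same argument for $-Y$ shows that the limit as $x\downarrow-R$ is negative.

Hence $A(\cdot,R)$ has a unique zero $x(R)$ in $(-R,R)$. It is smooth in $R$ by the implicit function theorem. Let $w(R)$ be the corresponding point of $\mathbb H$, and put $\tau(R)=-K(w(R))$. By (3.3), $\tau(R)>0$, and clearly $\tau(R)\to0$ as $R\to0$.

By (A.1), the derivative of $\operatorname{Im}K$ along the circle is nonzero at $w(R)$, so $K'(w(R))\ne0$. Also $w'(R)\ne0$, because $|w(R)|=R$. Thus $\tau'$ never vanishes, and it must be positive.

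As $w\to\infty$ in $\mathbb H$, (3.2) gives
$$K(w)=\beta_2w^2+\beta_1w-\tfrac12\#\{j:a_j\ne0\}\log|w|+O(1)$$
for some constants $\beta_1,\beta_2$. If all $a_j$ vanish, then $\beta_2>0$. So $|K(w)|\to\infty$ in every case. Therefore $\tau$ is a diffeomorphism of $(0,\infty)$ onto itself, which gives the parametrization.

On the arc from $iR$ to $w(R)$, the coordinate $x$ lies between $0$ and $x(R)$. Hence $x\operatorname{Im}K(w)\le0$ by (A.1). Inequality (3.3) says that $x\operatorname{Im}K(w)-y\operatorname{Re}K(w)>0$. Consequently $\operatorname{Re}K(w)<0$ on the arc. □

## APPENDIX B

**Proof of Lemma 4.1.** Let $K$ and $t_*$ be as in the proof of Theorem 3.3, and put
$$L(z)=K\big((1+z)/2-t_*\big)-C.$$
For $\tau>C$, let $z_\tau=2(w_{\tau-C}+t_*)-1$, so that $L(z_\tau)=-\tau$. Define
$$\phi_\tau=\pi\{1-\omega(z_\tau;-1,1)\}=\arg\frac{1+z_\tau}{1-z_\tau}.$$
By (3.11), Theorem 3.1 and the affine invariance of harmonic measure,
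$$1-\delta=\frac1\pi\int_C^\infty\phi_\tau e^{-\tau}\,d\tau.\tag{B.1}$$
We bound $\phi_\tau$ from below in terms of $B$.

*Step 1: a representation of $L$.* For $-1\le z\le1$, we have $L(z)=-B+\log Ee^{zX}$, where $X=\frac12\log(\pi_1/\pi_2)$ is taken under the normal density $\sqrt{\pi_1\pi_2}/\rho$. In the rest of this appendix, $a_j$ and $m$ refer to the representation (3.1)–(3.2) of $X-EX$. Since $Ee^{\pm X}<\infty$, all $|a_j|<1$.

Put $\tilde m(ds)=m(ds)/(1-s^2)$. The identity
$$\frac{z^2}{1-sz}-\frac{z^2-1}{(1-s^2)(1-sz)}=\frac{1+sz}{1-s^2}$$
shows that $L(z)-(z^2-1)\int(1-sz)^{-1}\tilde m(ds)$ is affine in $z$. It vanishes at $z=\pm1$, so it is zero. By analytic continuation, and by evaluation at $z=0$,
$$L(z)=(z^2-1)\int\frac{\tilde m(ds)}{1-sz}\quad(z\in\mathbb H),\qquad\tilde m(\mathbb R)=B.\tag{B.2}$$

*Step 2: an inequality on the curve.* Fix $\tau>C$, and write $z=z_\tau=x+iy$, $R=|z|$ and $\bar s=2x/(1+R^2)\in(-1,1)$. Then
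$$|1-z^2|^2=(1+R^2)^2(1-\bar s^2),\qquad\cos\phi_\tau=\frac{1-R^2}{|1-z^2|}.$$
Let $Q_k=\int s^k|1-sz|^{-2}\,\tilde m(ds)$. Since $\bar z^2=2x\bar z-R^2$, the equation $L(z)=-\tau$ reads
$$Q_0-Q_1\bar z=\tau\,\frac{1+R^2-2x\bar z}{|1-z^2|^2}.$$
The numbers $1$ and $\bar z$ are linearly independent over $\mathbb R$. Hence
$$Q_1=\bar sQ_0,\qquad(1-\bar s^2)Q_0=\frac{\tau}{1+R^2}.$$
By the Cauchy–Schwarz inequality, $Q_2\ge\bar s^2Q_0$. Therefore
$$B=Q_0-2xQ_1+R^2Q_2\ge(1-\bar s^2)Q_0=\frac\tau{1+R^2},$$
which we write as
$$\frac{2B}\tau\ge1+\frac{1-R^2}{1+R^2}=1+\sqrt{1-\bar s^2}\,\cos\phi_\tau.\tag{B.3}$$

*Step 3: we show that $\sqrt{1-\bar s^2}\ge\rho$.* This is trivial if $\bar s=0$. By the reflection $(s,x)\mapsto(-s,-x)$, we may assume $\bar s>0$. Then $Q_1>0$, so $B_+=\tilde m((0,1))$ and $a=\max_ja_j$ are positive.

Since $|1-sz|^2=1-s\bar s+R^2s(s-\bar s)$, we have, for $0<s<1$,
$$\frac{s-\bar s}{1-s\bar s}-\frac{s-\bar s}{|1-sz|^2}=\frac{R^2s(s-\bar s)^2}{(1-s\bar s)|1-sz|^2}\ge0.$$
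The points $s\le0$ make a nonpositive contribution to $Q_1-\bar sQ_0=0$. It follows that
$$\int_{(0,1)}\frac{s-\bar s}{1-s\bar s}\,\tilde m(ds)\ge0.\tag{B.4}$$

Substitute $t=-\frac14\log(1-s^2)$, and let $\bar t$ and $t_a$ correspond to $\bar s$ and $a$. Then $s=\tanh\eta(t)$, where $\eta$ is the inverse of $\frac12\log\cosh$ on $[0,\infty)$. The function $\eta$ is increasing and strictly concave. The integrand in (B.4) becomes the increasing function
$$h(t)=\tanh\{\eta(t)-\eta(\bar t)\}.$$
Because $dt=s\,ds/\{2(1-s^2)\}$, the image of the restriction of $\tilde m$ to $(0,1)$ is carried by $[0,t_a]$ and dominates Lebesgue measure there. Its total mass is $B_+$. Thus (B.4) gives
$$0\le\int_0^{t_a}h(t)\,dt+(B_+-t_a)h(t_a)\le\int_0^{B_+}h(t)\,dt.$$

Now $h<0$ on $[0,\bar t)$, and strict concavity of $\eta$ gives $h(\bar t+t)+h(\bar t-t)<0$ for $0<t\le\bar t$. The last integral would therefore be negative if $B_+\le2\bar t$. Hence
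$$B\ge B_+>2\bar t=-\tfrac12\log(1-\bar s^2),$$
as claimed.

*Step 4: integration.* Define the continuous increasing function
$$\Lambda(\phi)=\begin{cases}2B/(1+\rho\cos\phi),&0\le\phi\le\pi/2,\\[2pt] 2B/(1+\cos\phi),&\pi/2\le\phi<\pi.\end{cases}$$
By (B.3) and Step 3, $\tau\le\Lambda(\phi_\tau)$. As $\tau\downarrow C$ we have $\phi_\tau\to0$, so $C\le\Lambda(0)$. The set $\{\phi:\Lambda(\phi)<\tau\}$ is thus empty for $\tau\le C$, and has length at most $\phi_\tau$ for $\tau>C$. By (B.1) and Fubini's theorem,
$$1-\delta\ge\frac1\pi\int_0^\pi e^{-\Lambda(\phi)}\,d\phi .$$

Craig's (1991) formula for the normal tail can be written as
$$1-F_\infty(B)=\frac1\pi\int_0^\pi e^{-2B/(1+\cos\phi)}\,d\phi .$$
Subtracting, and writing $c=\cos\phi$, we obtain
$$\delta-F_\infty(B)\le\frac1\pi\int_0^{\pi/2}\big\{e^{-2B/(1+c)}-e^{-2B/(1+\rho c)}\big\}\,d\phi .$$
For $0\le c\le1$, we have $c/\{(1+c)(1+\rho c)\}\le1/\{2(1+\rho)\}$. By the mean value theorem, the integrand is therefore at most
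$$e^{-B}\,\frac{2B(1-\rho)c}{(1+c)(1+\rho c)}\le Be^{-B}\,\frac{1-\rho}{1+\rho}=Be^{-B}\tanh\frac B2\le\frac{B^2e^{-B}}2 .$$
This proves (4.1). □

## REFERENCES

ARBAS, J., ASHTIANI, H. and LIAW, C. (2023). Polynomial time and private learning of unbounded Gaussian mixture models. In *Proc. 40th International Conference on Machine Learning*.

BARSOV, S. S. and UL'YANOV, V. V. (1987). Estimates of the proximity of Gaussian measures. *Soviet Math. Dokl.* **34** 462–466.

BHATTACHARYYA, A., FENG, W. and SRIVASTAVA, P. (2025). Approximating the total variation distance between Gaussians. arXiv:2503.11099.

CHEN, M.-H. and SHAO, Q.-M. (1997). On Monte Carlo methods for estimating ratios of normalizing constants. *Ann. Statist.* **25** 1563–1594.

CRAIG, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. In *Proc. IEEE MILCOM* 571–575.

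DEVROYE, L., MEHRABIAN, A. and REDDAD, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

GELMAN, A. and MENG, X.-L. (1998). Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statist. Sci.* **13** 163–185.

GUÉDON, T., BAEY, C. and KUHN, E. (2024). Estimation of ratios of normalizing constants using stochastic approximation: the SARIS algorithm. arXiv:2408.13022.

HELLMAN, M. E. and RAVIV, J. (1970). Probability of error, equivocation, and the Chernoff bound. *IEEE Trans. Inform. Theory* **16** 368–372.

JUNG, J. and GAO, C. (2026). Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.

KWAŚNICKI, M. (2019). Fluctuation theory for Lévy processes with completely monotone jumps. *Electron. J. Probab.* **24**. arXiv:1811.06617.

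LUGANNANI, R. and RICE, S. (1980). Saddle point approximation for the distribution of the sum of independent random variables. *Adv. in Appl. Probab.* **12** 475–490.

RANSFORD, T. (1995). *Potential Theory in the Complex Plane*. Cambridge Univ. Press.

RICE, S. O. (1980). Distribution of quadratic forms in normal random variables: evaluation by numerical integration. *SIAM J. Sci. Statist. Comput.* **1** 438–448.

*Sharp moment comparisons for Gaussian chaoses* (2026). Preprint, arXiv:2612.29892.

TORRIE, G. M. and VALLEAU, J. P. (1977). Nonphysical sampling distributions in Monte Carlo free-energy estimation: umbrella sampling. *J. Comput. Phys.* **23** 187–199.
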